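# The Construction and Approximation of Two-Weight Neural Networks for the Recognition of Manifolds

Claude

*Autonomous unpublished manuscript*

Neurons with a high order of contact, an approximate partition of unity, and random sampling are used to construct one-hidden-layer networks with two weights that recognize a closed smooth $m$-dimensional manifold in $\mathbb R^d$. Up to a fixed uniform error, the output is 1 within distance $\varepsilon$ of the manifold and 0 beyond a constant multiple of $\varepsilon$. For signed neurons with a noninteger exponent, any bounded sigmoidal function, $d$ large in terms of $m$, and almost every rotation of the manifold, $O(\varepsilon^{-m/k}\log(1/\varepsilon))$ neurons suffice, where $k\sim(m!\,d)^{1/m}$. Thus the exponent tends to zero as the input dimension grows. BP networks need at least $\varepsilon^{-1/2+o(1)}$ neurons in every dimension, whatever their weights. RBF networks with bounded activations and polynomially bounded output weights need at least $\varepsilon^{-1/3+o(1)}$, if the manifold is connected and is not a round sphere. Under the same bounds, the order $d^{-1/m}$ of the two-weight exponent is best possible.

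## 1. Introduction

BP networks and RBF networks are the two classical models with one hidden layer. Their neurons are $\sigma(a\cdot x-\theta)$ and $\sigma(w|x-z|^2-\theta)$. The neuron with two weights, due to Wang and his coworkers [1–3], contains both. It has the form

$$y=\sigma(\phi(x)),\qquad \phi(x)=\sum_{j=1}^d w_j\,\operatorname{sign}(x_j-z_j)^s\,|x_j-z_j|^p-\theta, \tag{1}$$

where $p>0$, $s\in\{0,1\}$, and the $z_j$ are the core weights. We write $w_j$ for the factor $\operatorname{sign}(\omega_j)^s|\omega_j|^p$ that comes from the direction weight $\omega_j$. So $w_j$ is any real number if $s=1$, and $w_j\ge0$ if $s=0$. We call $\phi$ an *inner function*. A network with $n$ neurons is a sum $\sum_{i=1}^n c_i\sigma(\phi_i)$.

In [4], BP network operators are built from an approximate partition of unity, and in [5, 6] such operators are built from neurons (1). Quan and Zhang [6] aim to show that the second weight makes a network more precise, and they ask about the role of $s$. Their comparison is between two upper estimates in one variable, so it does not exclude that another BP network does equally well. On Sobolev classes, sums of ridge functions and sums of radial functions are known to have the same order of approximation [7–9].

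The neuron (1) was designed for a different task. In biomimetic pattern recognition [1, 2], a class of patterns is a thin neighborhood of a low-dimensional set, and the network must accept it and reject everything else. In [10–12], functions on manifolds are approximated, but the rates concern the error on or near the manifold. In [13], regions with smooth boundary are approximated at the optimal $L^2$ rate, but by deep networks.

The objective of this paper is to show that, for this task, two weights save a power of $\varepsilon$, and that the saving grows with the dimension.

Let $Q=[-1,1]^d$. A *manifold* $M$ always means a compact connected submanifold without boundary, of dimension $1\le m<d$, in the open unit ball. Its closed $\varepsilon$-neighborhood is $M_\varepsilon$. Fix a tolerance $0<\eta<1/2$ and a ratio $R>1$. We say that $F$ **recognizes $M$ at resolution $\varepsilon$** if there is a continuous $f:Q\to[0,1]$ with

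$$f=1\text{ on }M_\varepsilon,\qquad f=0\text{ on }Q\setminus M_{R\varepsilon},\qquad \sup_Q|F-f|\le\eta. \tag{2}$$

Theorem 4 gives the construction, for $s=1$, noninteger $p$, manifolds in general position, and large $R$. Theorem 7 gives the lower bounds for BP and RBF networks. Theorem 8 shows that the construction is optimal in two senses when the output weights are polynomially bounded. Theorem 9 shows, using the step activation, that neither condition on $s$ and $p$ can be dropped.

Several ingredients are classical. The approximate partition of unity follows [4, 6], the use of Radon inversion follows [14], and the sampling of an integral representation follows [15]. The lower bound for BP networks uses the concentration of their spectrum near lines, as in [16]. Its exponent $1/2$ is familiar from approximation by polygons [17].

We use the following notation. The constants $c,C,C_r$ may depend on all fixed data, including $d$ and $M$, but not on $\varepsilon$, which is always small. Lebesgue measure is written $|E|$. We fix a smooth probability density $\varrho$ with compact support in $(0,1)$. We quote four facts.

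* **(F1)** If $|g^{(q)}|\ge\lambda$ on an interval, $q\ge1$, then $|\{|g|\le\delta\}|\le C_q(\delta/\lambda)^{1/q}$ [18].
* **(F2)** If a polynomial $q$ of degree at most $J$ has maximum modulus 1 on $[0,1]^m$, then $|\{t\in[0,1]^m:|q(t)|\le\delta\}|\le4m\delta^{1/J}$ [19].
* **(F3)** If $v(t,a)$ is smooth and $v(\cdot,a_0)$ vanishes to finite order $q$ at $t_0$, then near $(t_0,a_0)$ it is a nonvanishing smooth function times a monic polynomial in $t$ of degree $q$ [20, Theorem 7.5.5].
* **(F4)** A family of subsets of $\mathbb R^D$ definable in the real exponential field has finite VC dimension. If its members have dimension at most $r$, their $\delta$-neighborhoods meet a fixed ball in volume at most $C\delta^{D-r}$ [21–23].

## 2. Construction and Approximation of the Recognizing Networks with Sigmoidal Function

Here a *sigmoidal function* is a bounded Borel function $\sigma$ with distinct limits at $+\infty$ and $-\infty$. We first write a bump function as a mixture of slabs.

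**Lemma 1.** *For $B\in C_c^\infty(\mathbb R^{m+1})$ there is a kernel $\kappa$ with $|\kappa(\omega,v,v')|\le C(1+v^2)^{-1}\mathbf 1\{0<v'-v<1\}$ such that*

$$B(y)=\int_{S^m}\iint\kappa(\omega,v,v')\,\mathbf 1\{v<\omega\cdot y<v'\}\,dv\,dv'\,d\omega. \tag{3}$$

*Proof.* Fourier inversion in polar coordinates gives $B(y)=\int_{S^m}b_\omega(\omega\cdot y)\,d\omega$, where

$$b_\omega(u)=\frac1{2(2\pi)^{m+1}}\int_{\mathbb R}\widehat B(r\omega)|r|^me^{iru}\,dr.$$

The second derivatives of $|r|^m\widehat B(r\omega)$ and $r|r|^m\widehat B(r\omega)$ are measures of uniformly bounded mass. Hence $|b_\omega(u)|+|b_\omega'(u)|\le C(1+u^2)^{-1}$. Put $\kappa=\partial_v[b_\omega(v)\varrho(v'-v)]$. Its integral over $v<u<v'$ is $b_\omega(u)$. $\square$

Neurons (1) depend on the coordinate axes, so we need a condition of general position. For $x\in M$, let $L_j$ be the restriction of the $j$th coordinate to the tangent space $T_xM$. We call $M$ **$k$-oblique** if for every $x$ there are disjoint index sets $S_1,\dots,S_k$ such that $\{L_j^l:j\in S_l\}$ is a basis of the homogeneous polynomials of degree $l$ on $T_xM$, for $l=1,\dots,k$.

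For a curve, this says that every nonzero tangent vector has at least $k$ nonzero coordinates. The condition is stable under $C^1$-small perturbations.

**Lemma 2.** *If $M$ is of class $C^2$ and*

$$\binom{m+k}{m}\le d-m+1, \tag{4}$$

*then $OM$ is $k$-oblique for almost every $O\in SO(d)$.*

*Proof.* Let $D=\binom{m+k}m-1$ be the total size of the sets $S_l$. Given linear forms $L=(L_1,\dots,L_d)$ on $\mathbb R^m$, scan them in order and try to fill $S_1$, then $S_2$, and so on. Accept $j$ into the current set $S_l$ if $L_j^l$ is independent of the powers already accepted there.

The $l$th powers of linear forms span the forms of degree $l$. So, given the earlier forms, the rejected values of $L_j$ form a proper algebraic set. If the scan fails, there are at least $d-D+1\ge m+1$ rejections. Hence the failing $L$ form a semialgebraic set $\Sigma$ of codimension at least $m+1$.

Let $L(t)$ be the differential of a local parametrization of $M$. The group $SO(d)\times GL_m$ acts transitively on injective $d\times m$ matrices, so $(O,A,t)\mapsto OL(t)A$ is a $C^1$ submersion. The preimage of $\Sigma$ therefore has codimension at least $m+1$. Since $t$ has only $m$ coordinates, its projection to $SO(d)\times GL_m$ is a null set. If $OM$ fails to be $k$-oblique in this chart, the projection contains $\{O\}\times GL_m$. Such $O$ thus form a null set. $\square$

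Now let $p>0$ be a noninteger, let $k>m$, and let $M$ be $k$-oblique and of class $C^k$. For $|u|\le3$ and $\zeta\in Z=[1/8,1/4]$, put

$$\psi_\zeta(u)=\frac{(1+\zeta u)^p-1}{p\zeta}=\int_0^u(1+\zeta v)^{p-1}dv=\sum_{l\ge1}b_l\zeta^{l-1}u^l. \tag{5}$$

Every $b_l=\binom pl/p$ is nonzero. If $a\in Q$, any linear combination of a constant and the functions $\psi_{\zeta_j}(x_j-a_j)$, one for each coordinate, is on $Q$ an inner function with $s=1$. Its cores are $z_j=a_j-1/\zeta_j$.

Fix a point of $M$ and its sets $S_1,\dots,S_k$, and put $S=S_1\cup\dots\cup S_{k-1}$. Differentiation in a fixed direction maps the forms of degree $l$ onto those of degree $l-1$. Hence

$$\{L_j^l:j\in S_k\}\text{ spans the forms of degree }l\qquad(1\le l\le k). \tag{6}$$

In particular, some $m$ coordinates, indexed by $I\subset S_k$, are local coordinates on $M$. So $M$ is locally a graph $\gamma(t)$ with $\gamma(t)_I=t$, where $t$ lies in a small closed ball $U$ centered at $t_0$. We may assume that (6) holds throughout $U$.

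Let $\mathcal P$ be the space of polynomials in $\tau\in\mathbb R^m$ of degree less than $k$ with no constant term, with products truncated at that degree. Then $\dim\mathcal P=|S|$. Let $X_j\in\mathcal P$ be the Taylor polynomial of $\gamma_j(t+\tau)-\gamma_j(t)$. The Taylor polynomial of $\psi_\zeta(\gamma_j(t+\tau)-\gamma_j(t))$ is

$$Y_j(t,\zeta)=\sum_{l=1}^{k-1}b_l\zeta^{l-1}X_j^l.$$

The determinant of the vectors $Y_i(t_0,\zeta_i)$, $i\in S$, is a polynomial in the $\zeta_i$. Its coefficient at $\prod_{l<k}\prod_{i\in S_l}\zeta_i^{l-1}$ is a nonzero multiple of the determinant of the vectors $X_i^l$, $i\in S_l$, $l<k$. These form a basis, because the lowest term of $X_i^l$ is $L_i^l$.

We can therefore fix $\zeta_i^*\in Z$ and shrink $U$ so that the $Y_i(t,\zeta_i^*)$, $i\in S$, form a basis for all $t\in U$. For $j\notin S$, write

$$Y_j(t,\zeta)=\sum_{i\in S}c_{ji}(t,\zeta)\,Y_i(t,\zeta_i^*).$$

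Each $c_{ji}$ is continuous in $t$ and is a polynomial in $\zeta$ of degree at most $k-2$. Define

$$\begin{aligned}\phi_j(x;t,\zeta)&=\psi_\zeta(x_j-\gamma_j(t))-\sum_{i\in S}c_{ji}(t,\zeta)\,\psi_{\zeta_i^*}(x_i-\gamma_i(t)),\\ \phi_t(x)&=\sum_{j\notin S}\xi_j\,\phi_j(x;t,\zeta_j),\end{aligned} \tag{7}$$

where the $\xi_j\in[-1,1]$ and $\zeta_j\in Z$ are independent and uniformly distributed. Finally, put $\ell=\varepsilon^{1/k}$ and fix $\beta$ with $1/k<\beta<1/(k-1)$. Then $m\beta<1<k\beta$.

The next lemma says that the random neuron follows $M$ to order $k$, detects every transversal displacement, and rarely passes through a given distant point.

**Lemma 3.** *The following hold uniformly for $t\in U$.*

(a) *$\|\phi_t\|_{C^2(2Q)}\le C$, and $|\phi_t(\gamma(t'))|\le C|t'-t|^k$ for $t'\in U$.*

(b) *$\Pr\{|\phi_t(\gamma(t)+y)|\le\delta|y|\}\to0$ as $\delta\to0$, uniformly over $y\ne0$ with $y_I=0$ and $\gamma(t)+y\in2Q$.*

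(c) *Let $0<a\le1$, and let $\Delta$ be an interval of length at most $\varepsilon/a$, which may depend on the $\zeta_j$ but not on the $\xi_j$. For $x\in Q$,*

$$\Pr\{\phi_t(x)\in\Delta\}\le Ca^{-m\beta}\prod_{j\in I}\Big(1+\frac{|x_j-t_j|}{\ell}\Big)^{-k\beta}.$$

*Proof.* (a) The first bound is immediate from (7). The second holds because the Taylor polynomial of $\phi_t\circ\gamma$ of degree $k-1$ at $t$ is zero.

(b) Write $y=re$ with $|e|=1$, and put $H=\phi_t(\gamma(t)+re)/r$. Since $\psi_\zeta(ru)/r=\psi_{r\zeta}(u)$, the function $H$ extends continuously to $r=0$, with $\psi_0(u)=u$. The triples $(t,r,e)$ then range over a compact set. It suffices to show that $\Pr\{H=0\}=0$ for each triple. Indeed, a sequence violating (b) would have a subsequence along which $H$ converges uniformly, and the limit would vanish with positive probability.

Let $\mu$ be the linear functional on $\mathcal P$ with $\mu(Y_i(t,\zeta_i^*))=\psi_{r\zeta_i^*}(e_i)$ for $i\in S$. Then

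$$H=\sum_{j\notin S}\xi_j\big[\psi_{r\zeta_j}(e_j)-\mu(Y_j(t,\zeta_j))\big].$$

This is analytic in $(\xi,\zeta)$, so we need only exclude $H\equiv0$. In that case, comparing powers of $\zeta_j$ gives, for $j\notin S$,

$$\mu(X_j^l)=r^{l-1}e_j^l\quad(1\le l<k),\qquad r^{k-1}e_j^k=0.$$

Thus $re_j=0$, and so $\mu(X_j^l)=0$ for $j\in S_k$ and $2\le l<k$. Also $\mu(X_j)=e_j=0$ for $j\in I$. By (6) these vectors span $\mathcal P$, so $\mu=0$. Hence $e_i=0$ for $i\in S$, and $e_j=\mu(X_j)=0$ for $j\notin S$. This contradicts $|e|=1$.

(c) Let $j\in I$ and $u=x_j-t_j$. Since the $c_{ji}$ have degree at most $k-2$,

$$|\partial_\zeta^{k-1}\phi_j|=\Big|(p-1)\cdots(p-k+1)\int_0^uv^{k-1}(1+\zeta v)^{p-k}dv\Big|\ge c|u|^k.$$

By (F1) and $\beta<1/(k-1)$, we have $\mathbb E|\phi_j|^{-\beta}\le C|u|^{-k\beta}$. Therefore

$$\mathbb E\min(1,\varepsilon/|\phi_j|)^\beta\le C(1+|u|/\ell)^{-k\beta}. \tag{8}$$

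Let $P$ be the probability of $\phi_t(x)\in\Delta$ given all the $\zeta_j$. Varying $\xi_j$ alone shows that $P\le a^{-1}\min(1,\varepsilon/|\phi_j|)$ for each $j\in I$. Hence

$$P\le P^{m\beta}\le a^{-m\beta}\prod_{j\in I}\min(1,\varepsilon/|\phi_j|)^\beta.$$

The factors are independent, and (8) finishes the proof. $\square$

We next build the approximate partition of unity. Choose $\chi\in C_c^\infty((-1,1)^m)$ with $\chi\ge0$ and $\sum_{\nu\in\mathbb Z^m}\chi(\cdot-\nu)=1$. Choose a smooth $G:\mathbb R\to[0,1]$ equal to 1 on $[-K,K]$ and to 0 outside $[-2K,2K]$, with $K$ fixed below. Put

$$B(y_0,y')=G(y_0)\chi(y'),\qquad \Theta_t(x)=\Big(\frac{\phi_t(x)}\varepsilon,\ \Big(\frac{\psi_{\zeta_j}(x_j-t_j)}{\ell}\Big)_{j\in I}\Big).$$

The $\zeta_j$ here are those of (7). Consequently **every affine function of $\Theta_t$ is the inner function of a single neuron**.

Cover $M$ by the interiors of finitely many charts $\gamma_\alpha:U_\alpha\to M$ as above, and take a subordinate $C^1$ partition of unity $\pi_\alpha$. Define

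$$\Phi=\sum_\alpha\Phi_\alpha,\qquad \Phi_\alpha(x)=\sum_{t\in\ell\mathbb Z^m\cap U_\alpha}\pi_\alpha(\gamma_\alpha(t))\,\mathbb E\,B(\Theta_t(x)). \tag{9}$$

The first main result follows.

**Theorem 4.** *Let $s=1$, let $p>0$ be a noninteger, and let $\sigma$ be any sigmoidal function. Let $k>m$, and let $M$ be a $k$-oblique manifold of class $C^k$. For every $\eta\in(0,1/2)$ there are $R$ and $C$ such that, for all small $\varepsilon$, a network with two weights recognizes $M$ at resolution $\varepsilon$ with*

$$n\le C\varepsilon^{-m/k}\log\frac1\varepsilon,\qquad \sum_i|c_i|\le C\varepsilon^{-m/k}. \tag{10}$$

*In particular, if $k>m$ satisfies (4), this holds for almost every rotation of every $C^k$ manifold.*

*Proof. Step 1: $\Phi$ recognizes $M$.* We have $c|u|\le|\psi_\zeta(u)|$ and $\psi_\zeta(u)=u+O(u^2)$. So only the boundedly many nodes with $|x_I-t|\le C\ell$ contribute to $\Phi_\alpha(x)$, and

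$$\Phi_\alpha(x)=\pi_\alpha(\gamma_\alpha(x_I))\,g_\alpha(x)+O(\ell),\qquad g_\alpha(x)=\sum_t\chi\Big(\frac{x_I-t}\ell\Big)\mathbb E\,G\Big(\frac{\phi_t(x)}\varepsilon\Big).$$

Here $0\le g_\alpha\le1$, and the main term is read as zero if $x_I\notin U_\alpha$. Put $y=x-\gamma_\alpha(x_I)$, so that $y_I=0$ and $|y|\ge\operatorname{dist}(x,M)$. By Lemma 3(a), the contributing nodes satisfy

$$\phi_t(x)=\phi_t(\gamma_\alpha(t)+y)+O(\varepsilon+\ell|y|). \tag{11}$$

Let $x^*$ be a point of $M$ nearest to $x$. If $x\in M_\varepsilon$ and $\pi_\alpha(x^*)>0$, then $|y|\le C\varepsilon$. Hence $|\phi_t(x)|\le K\varepsilon$ for a suitable constant $K$, which we now fix. Then $g_\alpha(x)=1$, and summing over $\alpha$ gives $\Phi\ge1-o(1)$ on $M_\varepsilon$.

If $|y|>R\varepsilon$ and $G(\phi_t(x)/\varepsilon)\ne0$, then (11) gives

$$|\phi_t(\gamma_\alpha(t)+y)|\le C(R^{-1}+\ell)|y|.$$

By Lemma 3(b), we can fix $R$ so that $g_\alpha(x)\le\eta/(4N_0)$ whenever $|y|>R\varepsilon$, where $N_0$ is the number of charts. Thus $\Phi\le\eta/2$ outside $M_{R\varepsilon}$.

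If instead $|y|\le R\varepsilon$, then $\pi_\alpha(\gamma_\alpha(x_I))=\pi_\alpha(x^*)+o(1)$. Together the two cases give $0\le\Phi\le1+\eta/2$ on $Q$. Let $f$ be $(\Phi-\eta/2)/(1-\eta)$ truncated to $[0,1]$. It is continuous, takes the values required in (2), and satisfies $|f-\Phi|\le\eta/2$.

*Step 2: $\Phi$ is a mixture of slabs with bounded overlap.* Insert (3) into (9). With $\lambda=(\alpha,t,\xi,\zeta,\omega,v,v')$, we get

$$\Phi(x)=\int e(\lambda)h_\lambda(x)\,d\nu(\lambda),\qquad h_\lambda(x)=\mathbf 1\{v<\omega\cdot\Theta_t(x)<v'\},\qquad|e|\le1.$$

The positive measure $\nu$ counts the pairs $(\alpha,t)$, uses the law of $(\xi,\zeta)$, and has density $C(1+v^2)^{-1}\mathbf 1\{0<v'-v<1\}$ in $(\omega,v,v')$. Its mass is $V\le C\ell^{-m}$.

The condition $h_\lambda(x)=1$ confines $\phi_t(x)$ to an interval of length at most $\varepsilon/|\omega_0|$ that does not depend on $\xi$. Since $m\beta<1<k\beta$, Lemma 3(c) gives, for every $x\in Q$,

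$$\int h_\lambda(x)\,d\nu\le C\int_{S^m}|\omega_0|^{-m\beta}d\omega\;\sum_{\alpha,t}\prod_{j\in I}\Big(1+\frac{|x_j-t_j|}\ell\Big)^{-k\beta}\le C. \tag{12}$$

*Step 3: sampling.* Draw $N=\lceil C_1V\log(1/\varepsilon)\rceil$ independent samples $\lambda_i$ from $\nu/V$, and put

$$F_0=\frac VN\sum_{i=1}^Ne(\lambda_i)h_{\lambda_i}.$$

The variable $Ve(\lambda)h_\lambda(x)$ has mean $\Phi(x)$ and modulus at most $V$. By (12), its variance is at most $CV$. Bernstein's inequality gives

$$\Pr\{|F_0(x)-\Phi(x)|>\eta/4\}\le2e^{-cN/V}.$$

Take an $\varepsilon^4$-net of $Q$ with at most $C\varepsilon^{-4d}$ points. Call a sample *critical* for a net point $x'$ if $\omega\cdot\Theta_t(x')$ is within $\varepsilon^2$ of $v$ or $v'$. This has probability at most $C\varepsilon^2$. Since $N\le1/\varepsilon$, the probability that $x'$ has $5d$ or more critical samples is at most $(C\varepsilon)^{5d}$.

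For large $C_1$ we can therefore fix the samples so that every net point has fewer than $5d$ critical samples and satisfies $|F_0-\Phi|\le\eta/4$. Obtain $F$ from $F_0$ by replacing each $h_\lambda$ with

$$\frac{\sigma(\Lambda(\omega\cdot\Theta_t-v))-\sigma(\Lambda(\omega\cdot\Theta_t-v'))}{\sigma(+\infty)-\sigma(-\infty)}.$$

Then $F$ is a network with $2N$ neurons that satisfies (10).

Let $x\in Q$, and let $x'$ be a net point within $\varepsilon^4$ of it. We have $|\Theta_t(x)-\Theta_t(x')|\le C\varepsilon^3$, and hence $\Phi(x)-\Phi(x')=o(1)$. For large $\Lambda$, the noncritical samples contribute at most $\varepsilon$ to $|F(x)-F_0(x')|$. The critical ones contribute at most $CV/N=o(1)$. Thus $|F-\Phi|\le\eta/2$ on $Q$, which proves (2). The last assertion follows from Lemma 2. $\square$

We turn to lower bounds. They rest on one observation: averaging along a short arc of $M$ that every neuron crosses transversally makes the output too smooth to drop from 1 to 0 within distance $R\varepsilon$.

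Fix $0<\delta<1/2$ and put $Y=\varepsilon^{1-\delta}$. A *test surface* is a smooth map $X:[0,1]\times[-1,1]\to Q$, depending on $\varepsilon$, with

$$X(\tau,0)\in M,\qquad\operatorname{dist}(X(\tau,y),M)\ge cY|y|.$$

Put $W_F(y)=\int\varrho(\tau)F(X(\tau,y))\,d\tau$. Call a function $\Psi(\tau,y)$ *regular* if $|\partial_\tau\Psi|\ge c$ and its derivatives of each order $r\ge1$ are bounded by $C_r$.

**Lemma 5.** (a) *If $\phi\circ X$ is constant, or is a constant multiple of a regular function, then $|W_{g\circ\phi}^{(r)}|\le C_r\sup|g|$ for every bounded Borel function $g$.*

(b) *Fix $A$, $R$, and $\eta<1/2$. Suppose that $F\ge1-\eta$ on $M$, and that $|F|\le\eta$ on the part of the test surface outside $M_{R\varepsilon}$. For small $\varepsilon$, the bounds $|W_F^{(r)}|\le C_r\varepsilon^{-A}$, $r\ge1$, cannot all hold.*

*Proof.* (a) The constant case is trivial. Otherwise absorb the multiple into $g$ and substitute $u=\Psi(\tau,y)$. The integral becomes $\int g(u)K(u,y)\,du$, where $K(\cdot,y)$ is supported in an interval of bounded length and $|\partial_y^rK|\le C_r$.

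(b) We have $W_F(0)\ge1-\eta$, and $|W_F(y)|\le\eta$ for $C_0\varepsilon^\delta\le y\le1$. Put $y_1=\varepsilon^{\delta/2}$ and take $r>2A/\delta$. If the bounds hold, $W_F$ is within $o(1)$ of a polynomial $P$ of degree less than $r$ on $[0,y_1]$. This polynomial is bounded on $[y_1/2,y_1]$, so $|P'|\le C/y_1$ on $[0,y_1]$. Hence $P(0)-P(C_0\varepsilon^\delta)=o(1)$. This gives $1-\eta\le\eta+o(1)$, a contradiction. $\square$

**Lemma 6.** *Let $\mathcal V$ be a finite-dimensional space of smooth functions on an interval. There is $c>0$ such that, whenever $v_1,\dots,v_n\in\mathcal V$ and $nL\le c$, the following hold on some subinterval $[t^*,t^*+L]$, for all $i$ and all $r\ge0$:*

$$|v_i(t)|\ge c|v_i(t^*)|,\qquad|v_i^{(r)}(t)|\le C_rL^{-r}|v_i(t^*)|. \tag{13}$$

*Proof.* Pass to a subinterval on which the restriction of $\mathcal V$ has the least possible dimension. Functions that vanish there satisfy (13) trivially. A basis of the restricted space is independent on every smaller interval, so its Wronskian is not identically zero. Pass to a compact interval on which the Wronskian does not vanish.

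Every nonzero $v$ now has zeros of bounded order. Apply (F3), with the coefficients of $v$ as parameters, and use the compactness of the interval and of the unit sphere of $\mathcal V$. On boundedly many subintervals, a normalized $v$ is then a monic polynomial of bounded degree times a function that has bounded derivatives and is bounded away from zero.

Mark the real parts of the roots. At distance at least $L$ from these points, $|v^{(r)}|\le C_rL^{-r}|v|$. The functions $v_i$ give at most $Cn$ marked points, so some interval of length $L$ keeps this distance from all of them. Integrating the bound on $v_i'/v_i$ gives (13). $\square$

**Theorem 7.** *Let $M$ be any smooth manifold, in any dimension $d$. Fix $\eta<1/2$, $R$, $A$, and $\delta'>0$, and let $\varepsilon$ be small.*

(i) *If $F=\sum_{i=1}^ng_i(a_i\cdot x)$, with arbitrary locally bounded Borel functions $g_i$, recognizes $M$ at resolution $\varepsilon$, then $n\ge\varepsilon^{-1/2+\delta'}$.*

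(ii) *Suppose that $M$ is not a round sphere (a circle, if $m=1$). If $F=\sum_{i=1}^ng_i(b_i|x|^2+a_i\cdot x)$, with Borel functions satisfying $\sum_i\sup|g_i|\le\varepsilon^{-A}$, recognizes $M$ at resolution $\varepsilon$, then $n\ge\varepsilon^{-1/3+\delta'}$.*

*Proof.* We begin with (ii), and first find a unit-speed arc $\gamma$ in $M$ with $\gamma'''$ nowhere tangent to $M$. The normal part of $\gamma'''$ is

$$3\,\mathrm{II}(\gamma',\nabla_{\gamma'}\gamma')+(\nabla\mathrm{II})(\gamma',\gamma',\gamma'),$$

where $\mathrm{II}$ is the second fundamental form. Suppose that it vanishes for all arcs. If $m\ge2$, then $\mathrm{II}(v,w)=0$ whenever $v\perp w$. So $M$ is totally umbilical and hence a round sphere [24]. If $m=1$, then $\gamma'''=-|\gamma''|^2\gamma'$, so $|\gamma''|$ is constant and $M$ is a circle. Both cases are excluded, so a short arc of the required kind exists.

By the implicit function theorem, the equation $|h\gamma'''(t)+q\gamma''(t)|^2=2q$ has a smooth solution $q(t,h)=O(h^2)$ for small $h$. Let $\phi=b|x|^2+a\cdot x$ and $u=\phi\circ\gamma$. Since $(|\gamma|^2)''=2+2\gamma\cdot\gamma''$ and $(|\gamma|^2)'''=2\gamma\cdot\gamma'''$, we have

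$$\phi(\gamma+h\gamma'''+q\gamma'')=u+hu'''+qu''. \tag{14}$$

Put $L=\varepsilon^{(1-2\delta)/3}$, so that $Y=\varepsilon^\delta L^3$, and suppose that $nL\le c$. Apply Lemma 6 to the derivatives $v_i=u_i'$ that come from the $n$ neurons. Let $X(\tau,y)$ be the point $\gamma+h\gamma'''+q\gamma''$ at $t=t^*+L\tau$ and $h=Yy$. This is a test surface.

If $v_i(t^*)=0$, then $\phi_i\circ X$ is constant. Otherwise divide (14) by $Lv_i(t^*)$. By (13), the first term is regular in $(\tau,y)$, and the other two are $O(\varepsilon^\delta)$ with all their derivatives. So the sum is regular. Lemma 5(a) gives $|W_F^{(r)}|\le C_r\varepsilon^{-A}$, contrary to Lemma 5(b). Hence $n>c/L$, and (ii) follows on taking $\delta$ small.

For (i), we need to remove the bound on the $g_i$. We may assume $|a_i|=1$. At a point of $M$ farthest from the origin, the position vector is normal to $M$, and a unit-speed arc has $\gamma\cdot\gamma''\le-1$. So on a short arc $\gamma''$ is nowhere tangent to $M$.

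Put $L=\varepsilon^{(1-2\delta)/2}$, so that $Y=\varepsilon^\delta L^2$, and suppose that $nL\le c$. Apply Lemma 6 to $v_i=a_i\cdot\gamma'$, and use the test surface

$$X(\tau,y)=\gamma(t)+Yy\gamma''(t),\qquad t=t^*+L\tau.$$

Let $F_1$ be $F\mathbf 1_Q$ convolved with a standard mollifier of radius $\varepsilon$. Then $F_1\ge1-\eta$ on $M$, and $|F_1|\le\eta$ outside $M_{(R+1)\varepsilon}$. Since $|F|\le2$ on $Q$, we also have $\int|\widehat F_1|\le C\varepsilon^{-d}$.

On each hyperplane $a_i^\perp$, choose a probability measure $\nu_i$ supported in the ball of radius $L$ such that, for every $r$,

$$0\le\widehat\nu_i(\xi)\le C_r\big(1+L\operatorname{dist}(\xi,\mathbb Ra_i)\big)^{-r}.$$

A rescaled convolution square of an even smooth density will do. Convolution with $\nu_i$ fixes every function of $a_i\cdot x$. So convolution with $(\delta_0-\nu_1)*\dots*(\delta_0-\nu_n)$, where $\delta_0$ is the unit mass at 0, annihilates $F$. This measure is supported in a ball of radius $nL\le c$. For small $c$ it therefore annihilates $F_1$ near $M$, and there

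$$F_1(x)=(2\pi)^{-d}\int\widehat F_1(\xi)\Big[1-\prod_i(1-\widehat\nu_i(\xi))\Big]e^{i\xi\cdot x}d\xi. \tag{15}$$

The bracket lies between 0 and $\min(1,\sum_i\widehat\nu_i)$. Restrict the integral to those $\xi$ within $\Lambda=\varepsilon^{-\delta}/L$ of some line $\mathbb Ra_i$, and call the result $F_2$. Then $F_2=F_1+o(1)$ near $M$.

Write such a frequency as $\xi=\lambda a_i+\xi'$ with $|\xi'|\le\Lambda$. Put $v=\xi\cdot\gamma'$ and $b=|\lambda v_i(t^*)|$. By (13), $|v^{(r)}|\le C_r(b+\Lambda)L^{-r}$. There are two cases, for a large constant $C_1$.

* If $b\ge C_1\Lambda$, then $|v|\ge cb$ and $\xi\cdot X/(Lb)$ is regular, so Lemma 5(a) applies.
* If $b<C_1\Lambda$, then $|Y\xi\cdot\gamma''|\le CY\Lambda/L=C$, and we differentiate under the integral sign.

In both cases the average of $e^{i\xi\cdot X}$ has $r$th derivative at most $C_r$. Thus $|W_{F_2}^{(r)}|\le C_r\varepsilon^{-d}$. This contradicts Lemma 5(b), applied with $R+1$ and a slightly larger $\eta$. Hence $n>c/L$. $\square$

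Next we show that Theorem 4 has the right exponent for finite smoothness, and the right dependence on $d$ for infinite smoothness. Part (i) is a counting argument of a standard kind; compare [13].

**Theorem 8.** *Fix $p>0$ and $s\in\{0,1\}$. In both parts, the conclusion holds for all $\eta<1/2$, $R$, and $A$, once $\varepsilon$ is small.*

(i) *Let $\sigma$ be a monotone sigmoidal function. Every $C^k$ manifold has arbitrarily small $C^k$ perturbations whose recognition by two-weight networks with $\sum|c_i|\le\varepsilon^{-A}$ requires $n\ge\varepsilon^{-m/k}/\log^C(1/\varepsilon)$.*

(ii) *Let $J$ be the least integer with $\binom{m+J}m\ge4d$, so that $J\le(4d\,m!)^{1/m}$. Every smooth manifold has arbitrarily small smooth perturbations whose recognition by $\sum_{i=1}^ng_i(\phi_i)$, with inner functions (1) and Borel functions satisfying $\sum\sup|g_i|\le\varepsilon^{-A}$, requires $n\ge\varepsilon^{-1/(100J)}$.*

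*Proof.* (i) Write a piece of $M$ as a graph over a cube, rescaled to $[0,1]^m$. Let $\varphi$ be a smooth bump supported in $(0,1)^m$ and equal to 1 at the center. Add to one dependent coordinate the function

$$a\sum_{r\ge1}r^{-2}2^{-rk}\sum_{\nu\in\{0,\dots,2^r-1\}^m}\pm\,\varphi(2^rt-\nu),$$

with independent random signs. Its $C^k$ norm is $O(a)$.

Fix $r$ and all signs of the other levels, and put $P=2^{rm}$. Let $x_\nu$ be the point above the center of the $\nu$th cube that lies on the perturbed manifold if its sign is $+$. If the sign is $-$, then $x_\nu$ is at distance at least $cr^{-2}2^{-rk}$ from that manifold.

Put $\varepsilon_r=r^{-3}2^{-rk}$ and let $\varepsilon\in[\varepsilon_{r+1},\varepsilon_r]$. For large $r$, the values $F(x_\nu)$ of a recognizing network, known within $o(1)$, determine all $P$ signs by comparison with $1/2$.

Round the numbers $c_i$ and $\sigma(\phi_i(x_\nu))$ to a mesh $e^{-Cr}$. If $n\le P$, this changes $F(x_\nu)$ by $o(1)$. Since $\sigma$ is monotone, the rounded values of one neuron are determined by comparing the $\phi_i(x_\nu)$ with $e^{Cr}$ fixed levels. By (F4) and Sauer's lemma, there are at most $e^{C'r}$ outcomes.

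So networks with $n\le P/r^2$ account for at most $e^{C''P/r}$ of the $2^P$ sign patterns. By the Borel–Cantelli lemma, almost surely $n>P/r^2$ is necessary for every integer $A$ and all large $r$. This proves (i).

(ii) After a small rotation, choose a chart $\gamma:[0,1]^m\to M$ with $\partial_1\gamma_j\ne0$ for all $j$. Perturb it to $\tilde\gamma=\gamma+(P_1,\dots,P_d)$, cut off smoothly outside the cube. The $P_j$ are independent and uniform in a small ball of the space of polynomials of degree at most $2J+1$.

For a nonconstant inner function $\phi$, let $E_\lambda(\phi)$ be the set of $t$ such that $\tilde\gamma_j(t)\ne z_j$ for all $j$ and

$$|\partial_1(\phi\circ\tilde\gamma)(t)|\le\lambda\max_j|\partial_j\phi(\tilde\gamma(t))|. \tag{16}$$

Put $V=\lambda^{1/(16J+4)}$. We claim that almost surely, for all small dyadic $\lambda$, every $\phi$ has $|E_\lambda(\phi)|\le dV$.

Fix $j$ and all $P_i$ with $i\ne j$. Let $E(\phi)$ be the part of $E_\lambda(\phi)$ where the maximum in (16) is attained at $j$. Put $D=4d$. Call $(t_1,\dots,t_D)$ *spread* if there are polynomials $q_r$ of degree at most $J$ and maximum modulus 1 on the cube, with

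$$q_r(t_1)=\dots=q_r(t_{r-1})=0,\qquad|q_r(t_r)|\ge(V/8m)^J.$$

Suppose that $|E(\phi)|>V$. Choosing the points one after another and using (F2), we see that the spread tuples in $E(\phi)^D$ have measure at least $(V/2)^D$.

Now fix a spread tuple, and consider the linear map

$$P_j\mapsto\big(P_j(t_r),\partial_1P_j(t_r)\big)_{r\le D}.$$

On the $2D$ bounded polynomials $q_r^2$ and $(t-t_r)_1q_r^2$, it is triangular with determinant at least $cV^{4JD}$. So this random vector is bounded and has density at most $CV^{-4JD}$.

Fix the values $P_j(t_r)$. If all $t_r$ lie in one set $E(\phi)$, divide (16) by $|\partial_j\phi|$. We find that $(\partial_1P_j(t_r))_r$ lies within $C\lambda$ of a subset of $\mathbb R^D$ parametrized by $(w,z)\in\mathbb R^{2d}$. These subsets belong to one definable family. By (F4), the probability that some $E(\phi)$ contains the tuple is at most $CV^{-4JD}\lambda^{D-2d}$.

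Integrating over the spread tuples and using Markov's inequality, we get

$$\Pr\{|E(\phi)|>V\text{ for some }\phi\}\le CV^{-(4J+1)D}\lambda^{D/2}=C\lambda^{D/4}.$$

The claim follows from the Borel–Cantelli lemma. Fix a perturbation for which it holds.

Take a dyadic $\lambda$ comparable to $\varepsilon^{1/4}$, and suppose that $n<\varepsilon^{-1/(100J)}$. Then $nV\to0$. Constant neurons may be ignored. Each set $\{|\tilde\gamma_j-z_j|\le\lambda\}$ has measure at most $C\lambda\le CV$. Hence some $t^*\in[1/4,3/4]^m$ avoids these sets and $E_\lambda(\phi_i)$ for all $n$ neurons.

Normalize each $\phi_i$ so that $\max_j|\partial_j\phi_i|=1$ at $\tilde\gamma(t^*)$. On the ball of radius $\lambda/2$ about this point, its derivatives of order $r$ are at most $C_r\lambda^{1-r}$. Also $b_i=|\partial_1(\phi_i\circ\tilde\gamma)(t^*)|\ge\lambda$. Let $e$ be a unit normal at $\tilde\gamma(t^*)$, put $L=c\lambda^2$, and use the test surface

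$$X(\tau,y)=\tilde\gamma\big(t^*+(L\tau,0,\dots,0)\big)+\varepsilon^{4/5}y\,e.$$

Note that $\varepsilon^{4/5}\le L\lambda$. The function $\Psi=\phi_i\circ X/(Lb_i)$ has $1/2\le|\partial_\tau\Psi|\le2$ and $|\partial_y\Psi|\le C$. Its derivatives of order $r\ge2$ are at most $C_rL^{r-1}\lambda^{-r}\le C_r$. So $\Psi$ is regular, and Lemma 5, with $\delta=1/5$, gives a contradiction. $\square$

Finally we determine the role of $s$ and $p$. Let $M_0$ be a closed smooth surface in the open unit ball of $\mathbb R^3$ that contains, up to similarity, the graph of $h(t)=e^{t_1}-t_2^2$ over a square centered at 0. Regard $\mathbb R^3$ as an arbitrary three-dimensional subspace of $\mathbb R^d$.

**Theorem 9.** *Let $\sigma=\mathbf 1_{(0,\infty)}$, and fix $\eta<1/2$ and $R$. A two-weight network with unrestricted weights that recognizes $M_0$ at resolution $\varepsilon$ has*

$$n\ge c\varepsilon^{-1/2}\quad\text{if }s=0,\qquad n\ge c\varepsilon^{-2/(p^2+3p)}\quad\text{if }p\text{ is an integer}.$$

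*These exponents do not depend on $d$. Hence neither condition on $s$ and $p$ in Theorem 4 can be dropped.*

*Proof.* For every $t$ in the square, $F$ takes different values at the two ends of the segment from $(t,h(t))$ to $(t,h(t)+C\varepsilon)$.

Let $s=0$. On each orthant based at the core, $\phi$ is convex if $p\ge1$ and concave if $p\le1$. So on $Q\cap\mathbb R^3$, the network is a linear combination of at most $2^{d+1}n$ indicators of convex sets. For every $t$, one of these sets contains exactly one end of the segment. Then $h(t)$ is within $C\varepsilon$ of its upper boundary function $h^+$, which is concave, or of its lower boundary function $h^-$, which is convex.

The function $h-h^+$ is strongly convex in $t_1$, and $h-h^-$ is strongly concave in $t_2$. So each convex set serves a set of $t$ of measure at most $C\sqrt\varepsilon$. This proves the first bound.

Let $p$ be an integer, and restrict to the plane $t_2=0$. There $F$ is determined by the signs of at most $(2^d+d)n$ nonzero polynomials $P$ of degree at most $p$, which we normalize. For every $t_1$, one of them vanishes on the segment, so $|P(t_1,e^{t_1})|\le C\varepsilon$.

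The functions $P(t_1,e^{t_1})$ are normalized solutions of one linear differential equation with constant coefficients, of order $D=\binom{p+2}2$. So on each of boundedly many intervals, some derivative of order less than $D$ is bounded away from zero. By (F1), each $P$ serves a set of measure at most $C\varepsilon^{1/(D-1)}$. Since $D-1=(p^2+3p)/2$, the second bound follows. $\square$

**Remark 10.** As an example, take $\sigma(x)=\frac1\pi\arctan x$ and $3/4<p<1$, as in [6], with $s=1$. Let $M$ be a smooth closed curve in $\mathbb R^{101}$, other than a circle, rotated at random. Then $k=100$. With $n$ neurons, a two-weight network reaches resolution $O((n/\log n)^{-100})$. A BP network cannot do better than $n^{-2-o(1)}$, and an RBF network with output weights polynomially bounded in $1/\varepsilon$ cannot do better than $n^{-3-o(1)}$.

**Remark 11.** The largest $k$ allowed by (4) is $d-1$ for curves, and is asymptotic to $(m!\,d)^{1/m}$ for fixed $m$. Theorems 4 and 7 separate two-weight networks from BP networks when $k>2m$, and from the RBF networks of Theorem 7(ii) when $k>3m$. For curves this means $d\ge4$ and $d\ge5$. All the results concern $\varepsilon\to0$ with $d$ fixed. We have not estimated how $C$ and $R$ depend on $d$.

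## 3. Conclusions

For signed neurons with a noninteger exponent, the core weights turn additional input coordinates into a higher order of contact with the data. In high enough dimension, one hidden layer then recognizes almost every rotation of a smooth $m$-dimensional manifold with $\varepsilon^{-O(d^{-1/m})}$ neurons. The order of this exponent is optimal for bounded activations and polynomially bounded output weights. The corresponding exponent is at least $1/2$ for all BP networks. Under the same weight bound it is at least $1/3$ for RBF networks, except on round spheres.

Two questions remain open. One is whether the weight bounds in Theorems 7(ii) and 8 can be removed. The other is the exact constant in front of $d^{-1/m}$.

## References

[1] S. Wang, "A new development on ANN in China: biomimetic pattern recognition and multi weight vector neurons," in *Rough Sets, Fuzzy Sets, Data Mining, and Granular Computing*, Springer, 2003.

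[2] S. Wang and X. Zhao, "Biomimetic pattern recognition theory and its applications," *Chinese Journal of Electronics*, vol. 13, pp. 373–377, 2004.

[3] S. Wang, X. Chen, H. Qin, W. Li, and Y. Bian, "Double synaptic weight neuron theory and its application," in *Advances in Natural Computation*, Springer, 2005.

[4] Z. X. Chen, F. L. Cao, and J. W. Zhao, "The construction and approximation of some neural networks operators," *Applied Mathematics: A Journal of Chinese Universities*, vol. 27, pp. 69–77, 2012.

[5] Z. Zhang, K. Liu, L. Zhu, and Y. Chen, "The new approximation operators with sigmoidal functions," *Journal of Applied Mathematics and Computing*, vol. 42, pp. 455–468, 2013.

[6] Z. Quan and Z. Zhang, "The construction and approximation of the neural network with two weights," *Journal of Applied Mathematics*, 2014.

[7] V. E. Maiorov, "On best approximation by ridge functions," *Journal of Approximation Theory*, vol. 99, pp. 68–94, 1999.

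[8] V. E. Maiorov, "On best approximation of classes by radial functions," *Journal of Approximation Theory*, vol. 120, pp. 36–70, 2003.

[9] P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender, "On best approximation by multivariate ridge functions with applications to generalized translation networks," arXiv:2412.08453.

[10] U. Shaham, A. Cloninger, and R. R. Coifman, "Provable approximation properties for deep neural networks," *Applied and Computational Harmonic Analysis*, vol. 44, pp. 537–557, 2018.

[11] Z. Shen, H. Yang, and S. Zhang, "Deep network approximation characterized by number of neurons," arXiv:1906.05497.

[12] T. Nagler and S. Langer, "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539.

[13] P. Petersen and F. Voigtlaender, "Optimal approximation of piecewise smooth functions using deep ReLU neural networks," *Neural Networks*, vol. 108, pp. 296–330, 2018.

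[14] Y. Ito, "Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory," *Neural Networks*, vol. 4, pp. 385–394, 1991.

[15] A. R. Barron, "Neural net approximation," in *Proceedings of the 7th Yale Workshop on Adaptive and Learning Systems*, 1992.

[16] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proceedings of the Conference on Learning Theory*, 2016.

[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[18] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *Journal of the American Mathematical Society*, vol. 12, pp. 981–1015, 1999.

[19] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, pp. 345–356, 1973.

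[20] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[21] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, pp. 1051–1094, 1996.

[22] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[23] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

[24] B.-Y. Chen, *Geometry of Submanifolds*, Marcel Dekker, 1973.
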